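# Exactness versus Integrability in the Approximation of Stochastic Programs by Random Quadrature on the Circle

Claude

*Autonomous unpublished manuscript*

**Summary.** Monte Carlo approximations of a stochastic program epi-converge almost surely without regularity of the integrand in the random variable. The usual results for quadrature rules need such regularity. We determine how much exactness a randomized rule must give up in order to dispense with it. We work with the uniform distribution on the circle. The $n$-th rule has at most $n$ nodes and non-negative weights, and is exact for trigonometric polynomials of degree $n-1-r_n$. If $r_n=0$, every randomization fails for some bounded program. For $r_n=1$, we construct one that succeeds for non-negative normal integrands with moments of some order $p>2$. For $r_n=O(n^\gamma)$ with $0\le\gamma<1$, the critical order is $2-\gamma$: some scheme succeeds above it, and every scheme fails below it. First moments never suffice if $r_n=o(n)$. The lower bounds allow arbitrary dependence between the rules.

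## 1 Introduction

A standard way to solve the stochastic program

$$\inf_{x\in\mathbf X}\int g(y,x)\,\mathbb P(dy) \tag{1}$$

is to replace $\mathbb P$ by a probability measure $\mathbb P_n$, possibly random, that is carried by $n$ points. Choirat, Hess and Seri [6] treat Monte Carlo, quasi-Monte Carlo and quadrature approximations together. They reduce the almost sure epi-convergence of the objective functions to laws of large numbers for $g(\cdot,x)$ and its Lipschitz approximations, which are their Hypotheses 3 and 4.

They also point out a contrast between the methods. Random sampling satisfies these hypotheses under integrability alone. Gaussian rules are far more accurate on smooth functions, but are justified through Riemann integrability. Regularity in $y$ is assumed in [14] as well.

This raises the question of how far the epi-convergence theorem of [6] can be extended. Can a randomized rule have nearly Gaussian exactness and still converge almost surely for integrands that are only measurable in $y$? We answer it for the uniform distribution on the circle. There, a rule with $n$ nodes can be exact for trigonometric polynomials of degree $n-1$ and no more. We call the shortfall from this maximum the *deficiency*. For rules with non-negative weights and integrands in $L^p$, our results are as follows.

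| Deficiency | Some scheme succeeds if | Every scheme fails if |
|---|---|---|
| $0$ | never | $p\le\infty$ |
| bounded ($1$ is enough) | $p>2$ | $p<2$ |
| $O(n^\gamma)$, $0<\gamma<1$ | $p\ge2-\gamma$ | $p<2-\gamma$ |
| $o(n)$ | $p>1$ | $p=1$ |

In particular, the cost of handling all bounded measurable integrands is exactly one degree of exactness. We do not decide the endpoint $p=2$ of the second row, although our scheme works on $L^2\log L$.

The closest earlier results concern Riemann sums with a common random shift. Rudin [18] showed that they can diverge almost everywhere for a bounded function. Jessen [9] had proved convergence on $L^1$ when each number of nodes divides the next. Dubins and Pitman [8] treated numbers of nodes composed of finitely many given primes, under a logarithmic moment condition. By reusing the last available rule, these theorems give deficiency $\varepsilon n$ on $L^1$ and deficiency $o(n)$ on $L^p$ for $p>1$. They cannot save more than a power of $\log n$, because the sequences involved are too sparse.

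Strong laws for rough integrands are also known for randomly sampled Riemann sums [11, 17] and for scrambled nets [13], but these rules are not designed to be exact on trigonometric polynomials. For recent work on exact positive rules with random nodes, see [12]. We know of no earlier strong law for all bounded Borel functions with deficiency $O(n^\gamma)$, $\gamma<1$, and of no earlier lower bound covering all schemes of a given deficiency.

Section 2 fixes the terminology. Section 3 presents the construction and the main theorems, and Section 4 applies them to (1). The proofs are in Section 5. Two auxiliary estimates, on decoupling and on integer points, are established in Appendix A.

## 2 Preliminaries on Quadrature and Epi-convergence

Let $\mathbb P$ be Lebesgue measure on $\mathbb T=\mathbb R/\mathbb Z$, and put $e(y)=e^{2\pi iy}$. We write $Qf=\int f\,dQ$. Functions on $\mathbb T$ are Borel and defined everywhere. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on fixed parameters such as $p$, $\gamma$ and $\varepsilon$.

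A *rule* is a finitely supported probability measure $Q$ on $\mathbb T$. It has *degree at least* $d$ if $\int e(ky)\,Q(dy)=0$ for $1\le|k|\le d$. For continuous $f$, the error $|Qf-\mathbb Pf|$ is then at most twice the uniform distance from $f$ to the trigonometric polynomials of degree at most $d$. The following facts are classical (compare [7, 10]).

**Lemma 1.** *Let $Q$ have exactly $m$ nodes and degree at least $d$, where $d\ge0$ is an integer.*

*(i) Every weight is at most $1/(d+1)$. In particular $m\ge d+1$.*

*(ii) If $Q'\ne Q$ is another rule of degree at least $d$, the union of their supports has at least $2d+2$ points.*

*(iii) There is a real-analytic $\psi:\mathbb R\to\mathbb R$, with $\psi'>0$ and $\psi(y+1)=\psi(y)+m$, such that the nodes are the solutions of $\psi(y)\in\mathbb Z$. Moreover, $\psi'(y)$ is a rational function of $e(y)$ of degree at most $2(m-d-1)$.*

A *scheme* is a sequence of random rules

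$$\mathbb P_n(\omega,\cdot)=\sum_{i=1}^n w_{i,n}(\omega)\,\delta_{Y_{i,n}(\omega)},\qquad n\ge1,$$

whose nodes and non-negative weights are random variables on a space $(\Omega,\mathcal A,\Pr)$. Expectation on this space is denoted by $\mathsf E$. The scheme is *unbiased* if $\mathsf E\,\mathbb P_n=\mathbb P$ for all $n$. It has *deficiency at most* $r_n$ if $\mathbb P_n(\omega,\cdot)$ has degree at least $n-1-r_n$ for all $n$ and $\omega$. Weights may vanish, so the same rule can serve for several values of $n$, at a cost in deficiency.

For extended real functions $\phi_n$ on a metric space, the lower and upper epi-limits at $x$ are

$$\sup_{W\ni x}\liminf_n\inf_W\phi_n\qquad\text{and}\qquad\sup_{W\ni x}\limsup_n\inf_W\phi_n,$$

where $W$ ranges over open sets. The sequence *epi-converges* to $\phi$ if both equal $\phi(x)$ at every $x$.

## 3 Main Results

We start with the rules of maximal degree, and then perturb them.

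*Example 1. (Shifted lattice rules)* By Lemma 1, the schemes of deficiency $0$ are exactly those of the form

$$\mathbb P_n=\frac1n\sum_{j=0}^{n-1}\delta_{\theta_n+j/n}.$$

These are both the trigonometric Gaussian rules and the one-dimensional lattice rules. The only freedom is the joint distribution of the shifts $\theta_n$.

*Example 2. (Möbius perturbations)* Let $0\le r<n$ be integers. Let $u=(\theta,a)\in\mathbb R\times\mathbb C$, with $|a|\le1/12$. Define

$$\beta(y,a)=\frac1\pi\operatorname{Im}\log\bigl(1-a\,e(-y)\bigr),\qquad \psi(y)=ny+r\beta(y,a),$$

$$Q_{n,r}(u)=\sum_{y\in\mathbb T:\ \psi(y)+\theta\in\mathbb Z}\frac{\delta_y}{\psi'(y)}. \tag{2}$$

With $z=e(y)$, we have

$$e(\psi(y))=z^{n-r}\Bigl(\frac{z-a}{1-\bar az}\Bigr)^r,\qquad \psi'(y)=n-r+r\,\frac{1-|a|^2}{|z-a|^2}\in[n/2,2n]. \tag{3}$$

Thus (2) is a Clark measure [7] of a finite Blaschke product. It is a rule with $n$ nodes and degree at least $n-1-r$. Its average over $\theta\in[0,1]$ is $\mathbb P$, which is an instance of Aleksandrov's disintegration theorem [1]. We verify these properties in Section 5. The parameter $u$ will be drawn uniformly from

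$$U=[0,1]\times\{|a|\le1/24\}\subset\mathbb R^3.$$

Our first result concerns $r=1$.

**Theorem 1.** *Let each $u_n$ be uniformly distributed on $U$, with arbitrary dependence between them. Put $\mathbb P_1=Q_{1,0}(u_1)$ and $\mathbb P_n=Q_{n,1}(u_n)$ for $n\ge2$. This scheme is unbiased and has deficiency at most $1$. For $2<p<\infty$,*

$$\sum_{n\ge2}\mathsf E\,|\mathbb P_nf-\mathbb Pf|^p\le C_p\|f\|_p^p. \tag{4}$$

*Moreover, $\mathbb P_nf\to\mathbb Pf$ almost surely whenever $\int f^2\log(2+|f|)\,d\mathbb P<\infty$.*

In particular, a single draw of three real numbers can be used for all $n$. A larger deficiency permits heavier tails.

**Theorem 2.** *For $0<\gamma\le1$ and $c>0$, there is an unbiased scheme of deficiency at most $cn^\gamma$ such that $\mathbb P_nf\to\mathbb Pf$ almost surely for every $f\in L^{2-\gamma}$.*

The case $\gamma=1$ also follows from [9]. The next theorem shows that the exponents cannot be lowered, whatever scheme is used.

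**Theorem 3.** *Let $(\mathbb P_n)$ be any scheme of deficiency at most $r_n$, not necessarily unbiased.*

*(i) If $r_n=0$ for all $n$, then for every $\delta>0$ there is an open set $E$ with $\mathbb P(E)<\delta$ and $\limsup_n\mathbb P_n(E)=1$ almost surely.*

*(ii) If $r_n=O(n^\gamma)$ with $0\le\gamma<1$, there is a function $f:\mathbb T\to[0,\infty)$, belonging to $L^p$ for every $p<2-\gamma$, such that $\limsup_n\mathbb P_nf=\infty$ almost surely.*

*(iii) If $r_n=o(n)$, there is an integrable $f:\mathbb T\to[0,\infty)$ such that $\limsup_n\mathbb P_nf=\infty$ almost surely.*

*Remark 1.* Theorem 1 is analogous to Bourgain's circular maximal theorem [4]: the $L^2$ estimates just fail to be summable, and curvature gives a gain for $p>2$. We obtain the gain from cone decoupling [5], following an idea of Wolff [19]. Theorem 3(i) extends Rudin's theorem [18] from a common uniform shift to arbitrary shifts, and uses the same arithmetic obstruction. Part (ii) rests on the determinant method of Bombieri and Pila [3, 15].

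*Remark 2.* Inequality (4) extends to products of $q$ independent copies of the rule on $\mathbb T^q$. Write the error as a telescoping sum whose $i$-th term has random rules in the first $i-1$ variables, $\mathbb P_n-\mathbb P$ in the $i$-th, and $\mathbb P$ in the others. Jensen's inequality and unbiasedness reduce each term to (4) in the $i$-th variable. We make no claim of optimality for $q>1$, or about exactness for algebraic polynomials.

## 4 An Application to Stochastic Programs

Fix $1\le p\le\infty$. The following assumption places no regularity requirement on $g$ as a function of $y$, apart from measurability.

**Hypothesis H($p$):** $\mathbf X$ is a Polish space and $g:\mathbb T\times\mathbf X\to[0,\infty]$ is a normal integrand. That is, $g$ is Borel and $g(y,\cdot)$ is lower semi-continuous for almost every $y$. The function $\phi(x)=\mathbb Pg(\cdot,x)$ is not identically $+\infty$, and $g(\cdot,x)\in L^p$ whenever $\phi(x)<\infty$.

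Call a scheme *$p$-consistent* if, for every $\mathbf X$ and $g$ satisfying H($p$), the functions $\phi_n(x)=\mathbb P_ng(\cdot,x)$ epi-converge to $\phi$ almost surely. Monte Carlo sampling is $1$-consistent [2, 6].

**Corollary 1.** *(i) The scheme of Theorem 1 is $p$-consistent for every $p>2$. The scheme of Theorem 2 is $(2-\gamma)$-consistent.*

*(ii) No scheme of deficiency $0$ is $\infty$-consistent. No scheme of deficiency $O(n^\gamma)$, $0\le\gamma<1$, is $p$-consistent for any $p<2-\gamma$. No scheme of deficiency $o(n)$ is $1$-consistent.*

*Each failure in (ii) occurs for a finite-valued integrand that is affine in $x\in[0,1]$. The true program has the unique solution $1$, while almost surely infinitely many approximate programs have the unique solution $0$.*

## 5 Proofs

*Proof of Lemma 1.* The Fejér kernel of degree $d$ centred at a node is non-negative, equals $d+1$ at that node, and has $Q$-integral $1$. This gives (i). The measure $Q-Q'$ annihilates $2d+1$ consecutive exponentials, so (ii) follows from the Vandermonde determinant.

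For (iii), write $Q=\sum_jw_j\delta_{y_j}$ and put

$$H(z)=\sum_jw_j\frac{e(y_j)+z}{e(y_j)-z}=1+O(z^{d+1}).$$

This rational function has degree $m$. Its real part is positive in the unit disc and vanishes on the circle away from the poles. Hence $B=(H-1)/(H+1)$ is a Blaschke product of degree $m$. It has at least $d+1$ zeros at the origin, and equals $1$ exactly at the points $e(y_j)$.

Define $\psi$ continuously by $B(e(y))=e(\psi(y))$. With $z=e(y)$, the derivative $\psi'(y)$ is the sum of $(1-|a|^2)/((z-a)(z^{-1}-\bar a))$ over the zeros $a$ of $B$. Each term is positive and has degree at most $2$, and the terms with $a=0$ are constant. ∎

*Properties of Example 2.* Since $\psi$ is increasing and $\psi(y+1)=\psi(y)+n$, there are $n$ nodes. For $f\in L^1$, the substitution $\theta\equiv-\psi(y)$ shows that the Fourier series of $\theta\mapsto Q_{n,r}(\theta,a)f$ is

$$\sum_{k\in\mathbb Z}e(k\theta)\int f(y)\,e\bigl(kny+kr\beta(y,a)\bigr)\,dy. \tag{5}$$

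Its constant term is $\mathbb Pf$, which proves unbiasedness. By (3), for $k\ne0$ the function $e(k\psi)$ has no frequency of modulus less than $n-r$. If $f$ is a trigonometric polynomial of degree at most $n-1-r$, all other terms of (5) therefore vanish. By continuity, $Q_{n,r}(\theta,a)f=\mathbb Pf$ for every $\theta$. In particular, the total mass is $1$. ∎

The next lemma is used for both Theorems 1 and 2. Fix a smooth radial function $\tau\ge0$ that is supported in $\{|a|<1/12\}$ and equals $1$ on $\{|a|\le1/16\}$. Write $f_j=\int f(y)e(jy)\,dy$.

**Lemma 2.** *For integers $h\ne0$ and $l$, there are numbers*

$$0\le\sigma_h(l)\lesssim|h|^{-1}\mathbf 1_{\{|l|\le|h|\}}+2^{-|h|-|l|} \tag{6}$$

*such that, for all $f\in L^2$ and $b\in\mathbb Z$,*

$$\int\Bigl|\int f(y)\,e\bigl(by+h\beta(y,a)\bigr)dy\Bigr|^2\tau(a)\,da=\sum_j|f_j|^2\sigma_h(j-b). \tag{7}$$

*Proof.* Expand $e(h\beta(y,a))=\sum_lc_l(a)e(ly)$. Since $\beta(y,e(s)a)=\beta(y-s,a)$, we have $c_l(e(s)a)=e(-ls)c_l(a)$. The $c_l$ are therefore orthogonal in $L^2(\tau\,da)$, and (7) holds with $\sigma_h(l)=\int|c_l|^2\tau\,da$.

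Let $z=e(y)$ and $z'=e(y')$ be distinct. The function $a\mapsto\beta(y,a)-\beta(y',a)$ is the imaginary part of a holomorphic function with derivative

$$\frac{z-z'}{\pi(a-z)(a-z')}.$$

After division by $|z-z'|$, its gradient is bounded below and its derivatives of each positive order are bounded above, uniformly in $y,y'$. Two integrations by parts in $a$ give

$$\sigma_h(l)\le\iint\Bigl|\int e\bigl(h\beta(y,a)-h\beta(y',a)\bigr)\tau(a)\,da\Bigr|\,dy\,dy'\lesssim\iint\frac{dy\,dy'}{(1+|h||z-z'|)^2}\lesssim\frac1{|h|}.$$

Finally, $e(h\beta)=((1-a/z)/(1-\bar az))^h$ is holomorphic and bounded by $2^{|h|}$ on $1/4\le|z|\le4$. Cauchy's estimate gives $|c_l(a)|\le2^{|h|}4^{-|l|}$. For $|l|>|h|$ this implies $|c_l(a)|^2\le2^{-|h|-|l|}$. ∎

*Proof of Theorem 1.* Unbiasedness and the deficiency have been checked above.

**Step 1: decomposition.** Let $K$ range over $\{1/2,1,2,4,\dots\}$. Let

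$$V_K(k)=\min\{1,(2-|k|/K)_+\},\qquad k\in\mathbb Z,$$

be the de la Vallée Poussin multiplier. Its kernel has $L^1$ norm at most $3$, and $V_{1/2}=\mathbf 1_{\{0\}}$. For $n\ge2$, put

$$\mu_{n,K}=\begin{cases}V_{2K}-V_K,&2K\le n,\\ 1-V_K,&K\le n<2K,\\ 0,&n<K.\end{cases}$$

These multipliers take values in $[0,1]$ and vanish for $|k|\le K$. With $\Phi(y,u)=\theta+\beta(y,a)$, define

$$T_{n,K}f(u)=\sum_k\mu_{n,K}(k)\int f(y)\,e(kny)\,e(k\Phi(y,u))\,dy.$$

For $f\in L^2$, Jensen's inequality shows that $Q_{n,1}(\theta,a)f$ has norm at most $\|f\|_2$ in $L^2(d\theta)$. By (5), the series converge in that space and

$$Q_{n,1}(u)f-\mathbb Pf=\sum_{K\le n}T_{n,K}f(u). \tag{8}$$

Let $U'=[-1,2]\times\{|a|\le1/16\}$. We shall prove the following estimates, in which $I$ is any arc:

$$\sum_n\|T_{n,K}f\|_{L^2(U')}^2\lesssim\|f\|_2^2, \tag{9}$$

$$\|T_{n,K}(f\mathbf 1_I)\|_{L^\infty(U')}\lesssim\bigl(\mathbb P(I)+1/n\bigr)\|f\|_\infty, \tag{10}$$

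$$\sum_n\|T_{n,K}f\|_{L^4(U)}^4\lesssim K^{-1/16}\|f\|_4^4. \tag{11}$$

It suffices to prove them with $1-V_K$ replaced by $V_L-V_K$, uniformly in dyadic $L>K$. We can then let $L\to\infty$ along an almost everywhere convergent subsequence and use Fatou's lemma. Thus all sums over $k$ in Steps 2 and 3 may be taken finite.

**Step 2: proofs of (9) and (10).** By Parseval's identity in $\theta$ and Lemma 2, (9) follows from

$$\sup_j\sum_n\sum_{k\ne0}\mu_{n,K}(k)^2\,\sigma_k(j-kn)\lesssim1.$$

For $n\ge2K$, only $K<|k|<4K$ contribute. For each such $k$, at most three integers $n$ satisfy $|j-kn|\le|k|$. Hence (6) gives $\sum_n\sigma_k(j-kn)\lesssim1/|k|$, and the sum over $k$ is bounded.

For $K\le n<2K$, the condition $|j-kn|\le|k|$ forces $|j|/(n+1)\le|k|\le|j|/(n-1)$. Therefore

$$\sum_{|k|>K}\sigma_k(j-kn)\lesssim\frac1K+\log\frac{n+1}{n-1}\lesssim\frac1K.$$

There are at most $K$ such $n$, so (9) follows.

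Next, $T_{n,K}(f\mathbf 1_I)(u)=\int_If(y)\,\kappa(\psi(y)+\theta)\,dy$, where $\kappa$ is periodic and $\|\kappa\|_1\le6$. Changing variables and using $n/2\le\psi'\le2n$ gives (10).

**Step 3: proof of (11).** For bounded $K$, interpolate between (9) and (10). Now let $K$ be large, write $T_n=T_{n,K}$, and set

$$M=\lfloor K^{1/8}\rfloor,\qquad\rho=M^{-2}.$$

Divide $\mathbb T$ into equal arcs $I_1,\dots,I_M$, and write $f^\nu=f\mathbf 1_{I_\nu}$. Only indices $n\ge K\ge M$ occur. The map $f\mapsto(T_nf^\nu)_n$ thus has norm $O(1)$ from $L^2$ to $\ell^2L^2(U')$, and norm $O(1/M)$ from $L^\infty$ to $\ell^\infty L^\infty(U')$. The Riesz–Thorin theorem, applied to each $f^\nu$, yields

$$\sum_{n,\nu}\|T_nf^\nu\|_{L^4(U')}^4\lesssim M^{-2}\sum_\nu\|f^\nu\|_4^4=M^{-2}\|f\|_4^4. \tag{12}$$

It remains to recombine the arcs at a cost smaller than $M^2$.

Fix $u_0=(\theta_0,a_0)\in U$. Let $\chi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on $\{|v|\le1\}$ and supported in $\{|v|\le2\}$. Put

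$$G_{k,y}(v)=\chi(v)\,e\bigl(k\Phi(y,u_0+\rho v)\bigr),\qquad \xi(y)=\nabla_u\Phi(y,u_0)=(1,Z(y)).$$

Up to a reflection, $Z(y)$ is the complex number $1/(\pi(a_0-e(y)))$. It therefore runs once around a circle. Uniformly in $a_0$, the centre is bounded, and the radius and speed are bounded above and below.

By Taylor's formula,

$$\Phi(y,u_0+\rho v)=\Phi(y,u_0)+\rho\,\xi(y)\cdot v+\rho^2R(v),$$

where each derivative of $R$ is bounded on $\{|v|\le2\}$, uniformly in $y$, $u_0$ and $\rho$. Choose $C_0\ge1$ with $|\nabla R|\le C_0/2$ there, and let $\lambda=C_0|k|\rho^2$. For $|k|>K$ we have $\lambda\ge|k|^{1/2}$. On $\{|\zeta|\ge\lambda\}$, integration by parts shows that $\widehat G_{k,y}(k\rho\xi(y)+\zeta)$ and each of its derivatives are $O(|\zeta|^{-A})$, for every $A$.

Multiplying this Fourier transform by $\chi(\zeta/\lambda)$ and by $1-\chi(\zeta/\lambda)$ gives a splitting $G_{k,y}=G^\flat_{k,y}+G^\sharp_{k,y}$. The spectrum of $G^\flat_{k,y}$ lies within $2C_0|k|\rho^2$ of $k\rho\xi(y)$, while

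$$|G^\sharp_{k,y}(v)|\lesssim\lambda^{-6}(1+|v|)^{-4}\le|k|^{-3}(1+|v|)^{-4}.$$

Accordingly, $\chi(v)T_nf^\nu(u_0+\rho v)=F_{n,\nu}(v)+\Delta_{n,\nu}(v)$, where

$$F_{n,\nu}(v)=\sum_k\mu_{n,K}(k)\int f^\nu(y)\,e(kny)\,G^\flat_{k,y}(v)\,dy$$

and $\Delta_{n,\nu}$ is defined in the same way with $G^\sharp$.

The spectrum of $F_{n,\nu}$ consists of points $(s,s\eta)$ with $s\ne0$ and $\operatorname{dist}(\eta,Z(I_\nu))\lesssim M^{-2}$. A linear change of variables maps the cone over the circle $Z(\mathbb T)$ to the cone over the unit circle. Proposition 1 with $\varepsilon=1/8$ and the Cauchy–Schwarz inequality then give

$$\Bigl\|\sum_\nu F_{n,\nu}\Bigr\|_4^4\lesssim M^{3/2}\sum_\nu\|F_{n,\nu}\|_4^4. \tag{13}$$

For fixed $k\ne0$, the functions $e(kny)$, $n\ge2$, are orthonormal. By the inequalities of Minkowski and Bessel,

$$\Bigl(\sum_n|\Delta_{n,\nu}(v)|^2\Bigr)^{1/2}\le\|f^\nu\|_2\sum_{|k|>K}\sup_y|G^\sharp_{k,y}(v)|\lesssim K^{-2}(1+|v|)^{-4}\|f^\nu\|_2.$$

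Hence $\sum_n\|\Delta_{n,\nu}\|_4^4\lesssim K^{-8}\|f^\nu\|_2^4$. The same bound holds for $\sum_\nu\Delta_{n,\nu}$, with $f$ in place of $f^\nu$. Together with (13), this gives

$$\sum_n\int_{|v|\le1}|T_nf(u_0+\rho v)|^4dv\lesssim M^{3/2}\sum_{n,\nu}\int_{|v|\le2}|T_nf^\nu(u_0+\rho v)|^4dv+K^{-7}\|f\|_2^4.$$

Cover $U$ by $O(\rho^{-3})$ balls of radius $\rho$, centred in $U$, whose doubles have bounded overlap. For large $K$ the doubles lie in $U'$. Multiply the last inequality by $\rho^3$, sum over the balls and apply (12). The result is

$$\sum_n\|T_nf\|_{L^4(U)}^4\lesssim(M^{-1/2}+K^{-7})\|f\|_4^4,$$

which proves (11).

**Step 4: conclusion.** Let $2<p<\infty$. Interpolating (11) with (9) or (10), we see that $f\mapsto(T_{n,K}f)_n$ has norm $O(K^{-c(p)})$ from $L^p$ to $\ell^pL^p(U)$, for some $c(p)>0$. Summing over $K$ in (8) proves (4).

Suppose now that $f^2\log(2+|f|)$ is integrable. Put $g_K=f\mathbf 1_{\{|f|\le K^{1/64}\}}$ and $h_K=f-g_K$. Then (8) equals $A_n(u)+B_n(u)$, where

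$$A_n=\sum_KT_{n,K}g_K,\qquad B_n=\sum_KT_{n,K}h_K.$$

By (11),

$$\Bigl(\sum_n\|A_n\|_{L^4(U)}^4\Bigr)^{1/4}\lesssim\sum_K\bigl(K^{-1/32}\|f\|_2^2\bigr)^{1/4}<\infty.$$

For fixed $n$, each integer lies in the support of at most three of the $\mu_{n,K}$. Parseval's identity in $\theta$ and (9) therefore give

$$\sum_n\|B_n\|_{L^2(U)}^2\lesssim\sum_K\|h_K\|_2^2\lesssim\int f^2\log(2+|f|)\,d\mathbb P<\infty.$$

Thus $\sum_n(|A_n(u_n)|^4+|B_n(u_n)|^2)$ has finite expectation, and its terms tend to $0$ almost surely. ∎

*Proof of Theorem 2.* Let $u$ be uniform on $U$, and let $N$ range over the powers of $2$. Put $r=r(N)=\lfloor\min(c,1)N^\gamma/2\rfloor$. When $r\ge1$, define

$$\mathcal M_N=\{N,N+r,N+2r,\dots\}\cap[N,2N).$$

For $N\le n<2N$, let $\mathbb P_n=Q_{m,r}(u)$, where $m$ is the largest element of $\mathcal M_N$ not exceeding $n$. Its degree is at least $m-1-r\ge n-2r$, so the deficiency is at most $cn^\gamma$. For the finitely many remaining $n$, use $Q_{n,0}(u)$.

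We claim that, for $f\in L^2$,

$$\sum_{m\in\mathcal M_N}\mathsf E\,|Q_{m,r}(u)f-\mathbb Pf|^2\lesssim r^{-1}\|f\|_2^2. \tag{14}$$

By (5) and (7), it suffices to show that $\sum_{k\ne0}\sum_{m\in\mathcal M_N}\sigma_{kr}(j-km)\lesssim1/r$ for each $j$.

For a given $k$, at most three $m\in\mathcal M_N$ satisfy $|j-km|\le|k|r$. There are none unless $j/k\in[N/2,5N/2]$, and the sum of $1/|k|$ over such $k$ is bounded. So the first term of (6) contributes $O(1/r)$. The second contributes $O(\sum_{k\neq0}2^{-|k|r})=O(1/r)$. This proves (14).

Now let $f\in L^{2-\gamma}$ and $f^{(N)}=f\mathbf 1_{\{|f|\le N\}}$. Since $\gamma>0$,

$$\sum_NN^{-\gamma}\|f^{(N)}\|_2^2\lesssim\int|f|^{2-\gamma}d\mathbb P<\infty.$$

By (14), $\max_{m\in\mathcal M_N}|Q_{m,r}(u)f^{(N)}-\mathbb Pf^{(N)}|\to0$ almost surely.

All weights of these rules are at least $1/(4N)$. By unbiasedness and Markov's inequality, the probability that one of them has a node in $\{|f|>N\}$ is at most

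$$4N\,|\mathcal M_N|\,\mathbb P(|f|>N)\lesssim N^{2-\gamma}\,\mathbb P(|f|>N).$$

This is summable over dyadic $N$. Almost surely, then, the truncation has no effect for large $N$. Since $\mathbb Pf^{(N)}\to\mathbb Pf$, the theorem follows. ∎

*Proof of Theorem 3(i).* We first show that, for $0<\eta\le1/4$ and any $n_0$, there is a finite union of arcs $E$ with

$$\mathbb P(E)\le\eta,\qquad\Pr\bigl(\mathbb P_n(E)\ge1-2\eta\text{ for some }n\ge n_0\bigr)\ge1-\eta. \tag{15}$$

Choose $K$ with $(1-\eta)^K\le\eta$ and $\exp(-K\eta^2/2)\le\eta$. Take distinct primes $p_1,\dots,p_K\ge\max(n_0,1/\eta)$. Divide $\mathbb T$ into $p_1\cdots p_K$ equal half-open arcs, and label them by $\prod_i\mathbb Z/p_i\mathbb Z$ using the Chinese remainder theorem.

Fix $\omega$. By Example 1, the nodes of $\mathbb P_{p_j}$ occupy a line in the $j$-th coordinate direction, with one node in each arc of the line. Denote its fixed coordinates by $x_i^j$, $i\ne j$.

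Independently for each $i$, choose $A_i\subset\mathbb Z/p_i\mathbb Z$ uniformly among the sets of size $\lfloor(1-\eta)p_i\rfloor$. Put $q_i=|A_i|/p_i\in[1-2\eta,1-\eta]$. The union $A$ of the arcs labelled by $\prod_iA_i$ has measure $q=\prod_iq_i\le\eta$. On the event

$$C_j=\{x_i^j\in A_i\text{ for all }i\ne j\}$$

we have $\mathbb P_{p_j}(A)=q_j$.

We claim that $\bigcup_jC_j$ has probability at least $K\eta q$, whatever the lines are. For one value of $i$, replace all the indicators $\mathbf 1\{x_i^j\in A_i\}$, $j\ne i$, by a single new Bernoulli variable of mean $q_i$. Condition on the variables belonging to the other coordinates. The union is then certain, or impossible, or the event that at least one indicator in a given non-empty family equals $1$. In the last case its probability is at least $q_i$ before the replacement and exactly $q_i$ after it.

So the replacement does not increase the probability of the union. After all $K$ replacements, the union contains the event that exactly one of the Bernoulli variables vanishes. That event has probability $q\sum_j(1-q_j)/q_j\ge K\eta q$, which proves the claim.

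Let $E$ be the union of $\lfloor\eta/q\rfloor\ge\eta/(2q)$ independent copies of $A$. Then $\mathbb P(E)\le\eta$. For every $\omega$, the probability that $\max_j\mathbb P_{p_j}(E)<1-2\eta$ is at most $\exp(-K\eta^2/2)\le\eta$. Fubini's theorem provides a deterministic $E$ satisfying (15).

Finally, assume $\delta<1$. Apply (15) with $\eta=\delta2^{-i-2}$ and $n_0=i$, for each $i\ge1$. Enlarge each set to an open set of measure at most $2\eta$ and take the union. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 3(ii) and (iii).* We first show that the rules with $N\le n\le2N$ must use many different nodes. We then place large values of $f$ on a small set that is likely to contain one of them.

**Step 1: counting nodes.** Let $r$ be the integer part of $\max_{N\le n\le2N}r_n$, so that $r=o(N)$. Fix a finite union of arcs $A$ with $\mathbb P(A)\le1/8$. Call a node *heavy* if it lies outside $A$ and has weight at least $1/(4N)$. Let $S_N(\omega)$ be the set of heavy nodes of the rules $\mathbb P_n$, $N\le n\le2N$.

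For large $N$, all these rules have degree at least $N/2$. They give $A$ mass at most $1/4$, because $\mathbf 1_A$ is majorized by a fixed trigonometric polynomial of integral at most $1/4$. Nodes of weight less than $1/(4N)$ carry mass at most $1/2$. By Lemma 1(i), each rule therefore has at least $N/8$ heavy nodes.

Consider the indices $n_j=N+j(r+1)$ for $0\le j<J$, where $J\le N/(r+1)$. Let $m_j$ be the number of nodes of $\mathbb P_{n_j}$, and let $H_j$ be its set of heavy nodes. Since $n_j-r\le m_j\le n_j$, the $m_j$ are distinct.

In case (iii), keep $J$ fixed. By Lemma 1(ii), two of these rules share at most $m_j+m_k-2(N-r)=o(N)$ nodes. Hence $|S_N|\ge JN/8-o(N)$. As $J$ is arbitrary,

$$\inf_\omega|S_N(\omega)|/N\to\infty. \tag{16}$$

In case (ii), take $J=\lfloor N/(r+1)\rfloor\gtrsim N^{1-\gamma}$. Since the $m_k$ are distinct, the divisor bound gives

$$\sum_k\gcd(m_j,m_k)\le\sum_{b\mid m_j}b\cdot\frac{2N}b\lesssim N^{1+\varepsilon}.$$

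By Proposition 2,

$$\sum_{j,k}|H_j\cap H_k|\lesssim JN^{1+\varepsilon}+J^2(r+1)N^\varepsilon\lesssim JN^{1+\varepsilon}.$$

The Cauchy–Schwarz inequality now shows that, for every $\varepsilon>0$ and uniformly in $\omega$,

$$|S_N|\ge\frac{(\sum_j|H_j|)^2}{\sum_{j,k}|H_j\cap H_k|}\gtrsim N^{2-\gamma-\varepsilon}. \tag{17}$$

**Step 2: construction of $f$.** We construct disjoint finite unions of arcs $E_1,E_2,\dots$ with $\mathbb P(E_i)\le2^{-i-3}$. At stage $i$, take $A=\bigcup_{j<i}E_j$ in Step 1. By (16) or (17), we can choose $N_i\ge2^i$ and an integer $s_i\ge i2^{i+4}$ such that $|S_{N_i}(\omega)|\ge s_i$ for all $\omega$, and

$$s_i\ge N_i^{2-\gamma-1/i}\ \text{ in case (ii)},\qquad s_i\ge2^iN_i\ \text{ in case (iii)}.$$

Divide $\mathbb T$ into $L\ge s_i$ equal half-open arcs. Take $L$ so large that, with probability at least $1-2^{-i}$, the points of $S_{N_i}$ lie in different arcs. Select $\lceil iL/s_i\rceil$ of the arcs uniformly without replacement. Their total measure is at most $2i/s_i$. They miss any $s_i$ given arcs with probability at most $(1-i/s_i)^{s_i}\le\exp(-i)$.

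Fix a selection by Fubini's theorem, and remove $A$ from it. We obtain a set $E_i$ with

$$\mathbb P(E_i)\le2i/s_i\le2^{-i-3},\qquad\Pr(S_{N_i}\cap E_i=\emptyset)\le2^{-i}+\exp(-i).$$

Define $f=\sum_i4iN_i\mathbf 1_{E_i}$, which is finite everywhere. By the Borel–Cantelli lemma, almost surely for all large $i$ there is an $n\in[N_i,2N_i]$ with $\mathbb P_nf\ge i$. On the other hand,

$$\int f^p\,d\mathbb P\le\sum_i(4iN_i)^p\,\frac{2i}{s_i}.$$

This is finite for every $p<2-\gamma$ in case (ii), and for $p=1$ in case (iii). ∎

*Proof of Corollary 1.* For (i) we use the usual reduction to countably many strong laws (compare [2, 6]). Let $W$ belong to a countable base of $\mathbf X$, and let $k\in\mathbb N$. By the projection theorem, $y\mapsto\min\{k,\inf_Wg(y,\cdot)\}$ is Lebesgue measurable. It has a non-negative Borel minorant that equals it almost everywhere. Applying Theorem 1 or 2 to these minorants gives, almost surely for all $W$ and $k$,

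$$\liminf_n\inf_W\phi_n\ge\int\min\{k,\inf_Wg(y,\cdot)\}\,dy.$$

Let $W$ decrease to $x$ and let $k\to\infty$. By lower semi-continuity and monotone convergence, the lower epi-limit is at least $\phi(x)$.

Next choose points $x_j$ such that the pairs $(x_j,\phi(x_j))$ form a dense subset of $\{(x,\phi(x)):\phi(x)<\infty\}$. By H($p$), almost surely $\phi_n(x_j)\to\phi(x_j)$ for all $j$. Then $\limsup_n\inf_W\phi_n\le\inf_W\phi$ for every open $W$. So the upper epi-limit is at most $\phi$.

For (ii), take $f$ from Theorem 3, using $f=\mathbf 1_E$ with $\delta=1/2$ in its first case. There is a constant $b$ with $\mathbb Pf<b<\limsup_n\mathbb P_nf$ almost surely. Put

$$g(y,x)=xf(y)+(1-x)b,\qquad x\in[0,1].$$

The unique minimizer of $\phi$ is $1$, and $\phi(1)<b$. Whenever $\mathbb P_nf>b$, the unique minimizer of $\phi_n$ is $0$, and $\phi_n\ge b$ everywhere. Almost surely this happens infinitely often, so the upper epi-limit at $1$ exceeds $\phi(1)$. ∎

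## A Some Results on Decoupling and Integer Points

We use the following case of Theorem 1.2 of Bourgain and Demeter [5]. Suppose that $F$, defined on $\mathbb R^3$, has spectrum in the $\delta$-neighbourhood of the truncated cone

$$\{(s,s\eta):1\le s\le2,\ \eta\in\mathbb R^2,\ |\eta|=1\}.$$

Divide this neighbourhood into angular sectors $\Theta$ of aperture comparable to $\delta^{1/2}$, and let $F_\Theta$ be the Fourier restriction of $F$ to $\Theta$. Then, for every $\varepsilon>0$,

$$\|F\|_4\le C_\varepsilon\delta^{-\varepsilon}\Bigl(\sum_\Theta\|F_\Theta\|_4^2\Bigr)^{1/2}. \tag{18}$$

We need a version that allows arbitrarily many radial scales.

**Proposition 1.** *Fix $C_1\ge1$. Let $A_1,\dots,A_M$ be disjoint arcs of the unit circle, with lengths between $1/(C_1M)$ and $C_1/M$. Let $F_\nu$ be a Schwartz function whose spectrum is a compact subset of*

$$\{(s,s\eta):s\ne0,\ \operatorname{dist}(\eta,A_\nu)\le C_1M^{-2}\}.$$

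*Then, for every $\varepsilon>0$,*

$$\Bigl\|\sum_\nu F_\nu\Bigr\|_4\le C(\varepsilon,C_1)\,M^\varepsilon\Bigl(\sum_\nu\|F_\nu\|_4^2\Bigr)^{1/2}.$$

*Proof.* We may assume that $M$ is large. Fourier restriction to a half-space is bounded on $L^4$, so we may also assume that $s>0$ on all the spectra. Put $F=\sum_\nu F_\nu$ and $\Lambda=\sum_\nu\|F_\nu\|_4^2$.

A superscript $i$ will denote Fourier restriction to $\{2^i\le s<2^{i+1}\}$. Write $SG=(\sum_i|G^i|^2)^{1/2}$. By the Littlewood–Paley theorem in the first variable, $\|SG\|_4$ is comparable to $\|G\|_4$. In particular,

$$\|F\|_4^4\lesssim\sum_{i\le j}\int|F^i|^2|F^j|^2. \tag{19}$$

Rescale $F^i$ and apply (18) with $\delta$ a suitable constant multiple of $M^{-2}$. Each sector meets boundedly many of the spectra, and each spectrum meets boundedly many sectors. Restriction to a sector is uniformly bounded on $L^4$, since it is the composition of two half-space restrictions. Hence

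$$\|F^i\|_4^2\lesssim M^{\varepsilon}\sum_\nu\|F_\nu^i\|_4^2.$$

By Minkowski's inequality and the bound $\sum_i\|F_\nu^i\|_4^4\le\|SF_\nu\|_4^4$, we get $\sum_i\|F^i\|_4^4\lesssim M^{2\varepsilon}\Lambda^2$. The terms of (19) with $j-i\le\log_2M$ thus contribute $O(M^{2\varepsilon}\Lambda^2\log M)$.

If $j-i>\log_2M$, every point $(s,s\eta)$ in the spectrum of $F^iF_\nu^j$ satisfies $\operatorname{dist}(\eta,A_\nu)\lesssim1/M$. These spectra have bounded overlap as $\nu$ varies. Plancherel's theorem gives

$$\int|F^i|^2|F^j|^2\lesssim\sum_\nu\int|F^i|^2|F_\nu^j|^2.$$

The sum of these terms is at most a constant times $\sum_\nu\int(SF)^2(SF_\nu)^2\lesssim\|F\|_4^2\Lambda$. Altogether,

$$\|F\|_4^4\lesssim M^{2\varepsilon}\Lambda^2\log M+\|F\|_4^2\Lambda,$$

and the proposition follows. ∎

The last result says that rules of nearly maximal degree have few nodes in common, unless their sizes share a large divisor. Its proof adapts the determinant and Wronskian arguments of [3, 15]. What matters for Theorem 3 is the linear dependence on $r$.

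**Proposition 2.** *Let $N\ge2$ and $r\ge0$ be integers. Consider two rules with exactly $m$ and $m'$ nodes, where $m,m'\le2N$, and with degrees at least $m-1-r$ and $m'-1-r$. For every $\varepsilon>0$, their number of common nodes is at most*

$$\gcd(m,m')+C_\varepsilon(r+1)N^\varepsilon.$$

*Proof.* Let $\psi$ and $\tilde\psi$ be the functions given by Lemma 1(iii), and put $F=\tilde\psi\circ\psi^{-1}$. This function is real-analytic and increasing, and $F(t+m)=F(t)+m'$. We must count the integers $t\in[0,m)$ for which $F(t)\in\mathbb Z$. After subtracting an integer from $F$, we may assume that $|F|\le3N$ on $[0,m]$.

We have

$$F^{(j)}(\psi(y))=\Bigl(\frac1{\psi'(y)}\frac d{dy}\Bigr)^{j-1}\frac{\tilde\psi'(y)}{\psi'(y)},\qquad j\ge1.$$

For fixed $j$, this is a rational function of $e(y)$ of degree $O(r+1)$. Consequently, any fixed polynomial in $F',F'',\dots$ either vanishes identically or has $O(r+1)$ zeros in $[0,m]$.

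Choose an integer $q\ge1$ with $4/(q+3)<\varepsilon$, and put $D=(q+1)(q+2)/2$. List the functions $t^iF(t)^j$ with $i+j\le q$ as $h_1,\dots,h_D$, in order of non-decreasing total degree. Let $W_b$ be the Wronskian of $h_1,\dots,h_b$.

Replacing $t^iF^j$ by $(t-t_0)^i(F-F(t_0))^j$ is a triangular change with unit diagonal. Hence $W_b(t_0)$ is a polynomial in $F'(t_0),\dots,F^{(D)}(t_0)$, and this polynomial does not depend on $F$ or $t_0$.

**Case 1: some $W_b$ vanishes identically.** By analyticity the $h_i$ are linearly dependent, so a non-zero polynomial $R$ satisfies $R(t,F(t))\equiv0$. For each $t$, it vanishes at $(t+km,F(t)+km')$ for all $k\in\mathbb Z$, and hence on the line through these points.

The zero set of $R$ contains only finitely many lines. The continuous function $F(t)-m't/m$ is therefore constant. Any two of the integers being counted then differ by a multiple of $m/\gcd(m,m')$, so there are at most $\gcd(m,m')$ of them.

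**Case 2: no $W_b$ vanishes identically.** Cut $[0,m]$ at the zeros of $W_1,\dots,W_D$, and at the zeros of those $F',\dots,F^{(D)}$ that are not identically zero. This gives $O(r+1)$ cut points and open intervals. It suffices to show that each interval $J$ contains $O(N^\varepsilon)$ of our integers.

All the initial Wronskians are non-zero on $J$. By Pólya's theorem [16], $\det(h_i(t_j))\ne0$ for any distinct $t_1,\dots,t_D\in J$.

Let $\delta(t)$ be the distance from $t\in J$ to the endpoints of $J$. We claim that

$$|F^{(j)}(t)|\lesssim N\delta(t)^{-j},\qquad0\le j<D. \tag{20}$$

This holds for $j=0$. For $1\le j<D$, the function $F^{(j)}$ is monotone and of constant sign on $J$. Thus $|F^{(j)}|\ge|F^{(j)}(t)|$ on one of the two intervals of length $\delta(t)/2$ adjacent to $t$. Integrating over that interval and using the bound for $j-1$ proves (20).

At most two integers of $J$ have $\delta(t)<1$. The rest are covered by $O(\log N)$ subintervals $J'$, each of length at most $\rho$ and with $\delta\ge\rho$ on it, for some $1\le\rho\le N$. On such a $J'$, (20) gives $|h_i^{(j)}|\lesssim N^q\rho^{-j}$ for $j<D$.

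Suppose that $D$ of our integers lie in a subinterval of $J'$ of length $\ell$. Then $\det(h_i(t_j))$ is a non-zero integer. Expressing it through divided differences and applying the mean value theorem, we obtain

$$1\le\prod_{j<k}|t_k-t_j|\cdot\bigl|\det(h_i[t_1,\dots,t_j])\bigr|\lesssim N^{qD}(\ell/\rho)^{D(D-1)/2}.$$

It follows that $\ell\gtrsim\rho N^{-2q/(D-1)}=\rho N^{-4/(q+3)}$. So $J'$ contains $O(N^{4/(q+3)})$ of our integers, and $J$ contains $O(N^{4/(q+3)}\log N)=O(N^\varepsilon)$ of them. ∎
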